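# A comparison-based algorithm for inequality constrained nonlinear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonconvex inequality constrained problems in which neither derivatives nor function values are available. The only information is one bit per query, telling which of two points is better: the smaller constraint violation wins, and the objective decides between feasible points. We give a deterministic algorithm that uses no penalty parameter, smoothing parameter or problem constant, and may start from a point violating the nonlinear constraints. We assume exact comparisons, continuously differentiable data, a bounded initial level set and an extended Mangasarian–Fromovitz condition. Then the iterates are feasible after finitely many steps, and every accumulation point is a Karush-Kuhn-Tucker (KKT) point. If the gradients are also Lipschitz continuous, a feasible $\varepsilon$-KKT point appears among the iterates within $O\big((m+1)(n+(m+1)\log(2/\varepsilon))\varepsilon^{-2}\big)$ comparisons, for $n$ variables and $m$ nonlinear constraints. For fixed $m$ and $n\ge\log(2/\varepsilon)$, this order is optimal among deterministic comparison-based methods. A variant needs $O(n^2\varepsilon^{-2}\log^2(2/\varepsilon))$ comparisons for every $m$.

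**Key words:** derivative-free optimization, constrained optimization, comparison oracle, worst-case complexity

**AMS subject classifications:** 65K05, 90C30, 90C56, 90C60

## 1. Introduction

This paper is concerned with the problem

$$\begin{array}{ll}\min & f(x)\\ s.t. & g(x)\le 0,\\ & Ax\le b,\end{array}\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are continuously differentiable and possibly nonconvex. The polyhedron $P=\{x:Ax\le b\}$ is known explicitly, while $f$ and $g$ are black boxes.

In [16], Liuzzi and Lucidi apply a derivative-free linesearch to a smoothed $\ell_\infty$ exact penalty function. They assume twice continuously differentiable data, a compactness condition and an extended Mangasarian–Fromovitz condition. Their main result (Propositions 4.1 and 4.3 there) says that the penalty parameter changes finitely often and that the accumulation points of a distinguished subsequence are KKT points. Feasibility is guaranteed in the limit, and no rate is given.

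Later penalty methods relax the smoothness requirements [17, 9, 1]. In [13], a model-based method started at a feasible point is shown to have only KKT limit points, under Lipschitz gradients and the Mangasarian–Fromovitz condition. In [15], an augmented Lagrangian method reaches an $\varepsilon$-KKT point in $\tilde O(n\varepsilon^{-3})$ expected evaluations under a regularity condition. In [5], finite differences give $O(n\varepsilon^{-2})$ evaluations for minimax problems, a class containing the $\ell_\infty$ penalty function with a fixed parameter. All these methods use numerical values of $f$ and $g$. So do the direct-search methods whose complexity analysis rests on a sufficient decrease test; see [8].

Less is known when points can only be ranked. The extreme barrier method of [2] can work in this way from a feasible start, but its guarantee is asymptotic. Complexity bounds for comparison oracles are available without constraints or over a known convex set [3, 11, 19, 21, 23]. To our knowledge, no polynomial bound has been published for Problem (1) in this setting.

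We show that the conclusion of [16] can be strengthened, and made quantitative, with only the answers to the question "is $y$ at least as good as $x$?". Three obstacles have to be removed.

- *Nonsmoothness of the ranking.* Its level sets have corners, and an answer does not reveal which function decided it. The gradient direction estimators of [11, 21, 22] require a smooth level set.
- *No measure of progress.* Sufficient decrease cannot be tested. The algorithm is not even told whether a point is feasible.
- *Cost of accuracy.* Near a solution the improving directions may form a cone of width about $\varepsilon$. Estimating one gradient direction to this accuracy from scratch takes order $n\log(1/\varepsilon)$ comparisons [21, 22].

For the first obstacle, we always move to the *worse* of two compared points while shrinking the step. All the answers then describe the gradient of one and the same function. For the second, we collect such gradients until some function must have occurred twice, and show that a repetition forces progress. For the third, we correct old estimates instead of recomputing them.

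Under Assumptions 1 and 2 below, which follow from those of [16] after scaling the constraints, we prove the following.

1. All trial points lie in $P$, all iterates are feasible from some index on, and every accumulation point is a KKT point (Theorem 4.3).
2. With Lipschitz gradients, a feasible $\varepsilon$-KKT iterate is generated within
$$O\Big((m+1)\big(n+(m+1)\log(2/\varepsilon)\big)\varepsilon^{-2}\Big)$$
comparisons (Theorem 5.1). A variant needs $O(n^2\varepsilon^{-2}\log^2(2/\varepsilon))$ for every $m$ (Theorem 5.2). Neither count involves the number of linear constraints.

To calibrate these bounds we include a short proof that deterministic methods need $\Omega(n\varepsilon^{-2})$ comparisons. Thus, for fixed $m$ and $n\ge\log(2/\varepsilon)$, the first bound is optimal. In that range it also has the order that [5] obtains from full numerical values; for growing $m$ it is larger.

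The results concern oracle complexity, with exact comparisons and exact arithmetic. The trial steps become extremely short, and we make no claim about floating-point performance. The bounds count comparisons until an $\varepsilon$-KKT iterate occurs. The method does not identify that iterate, and the Appendix shows that no deterministic method could do so within such a bound.

Section 2 introduces the ranking and the assumptions. Section 3 extracts gradient directions from comparisons. Section 4 contains the algorithm and its convergence analysis, Section 5 the complexity bounds, and Section 6 some closing remarks.

## 2. An ordering approach

Let $v(x)=\max\{0,g_1(x),\dots,g_m(x)\}$. For $x,y\in P$ we write $y\preceq x$ if

$$\big[\,v(x)>0\ \text{ and }\ v(y)\le v(x)\,\big]\quad\text{or}\quad\big[\,v(x)=v(y)=0\ \text{ and }\ f(y)\le f(x)\,\big].$$

This relation is complete and transitive. It is the feasibility rule of Deb [7], with violation measured in the $\ell_\infty$ norm. Unless two points have the same positive violation, it ranks them as the penalty function $f+cv$ does for all large $c$. A *comparison* returns the truth value of $y\preceq x$.

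Put $\varphi_0=f$ and $\varphi_i=g_i$ for $i\ge1$. The *label* $\iota(z)$ of $z\in P$ is $0$ if $v(z)=0$, and otherwise the least $i$ with $g_i(z)=v(z)$. Labels are used only in the analysis. The definitions give

$$w\preceq z\quad\Longrightarrow\quad\varphi_{\iota(z)}(w)\le\varphi_{\iota(z)}(z).\tag{2}$$

### 2.1. Definitions and assumptions

Norms are Euclidean and $B(x,r)$ is a closed ball. Let $x_1\in P$ be the starting point. The following assumptions on the closed set $\Omega=\{x\in P:x\preceq x_1\}$ are in force throughout.

**Assumption 1.** *The set $\Omega$ is bounded.*

**Assumption 2.** *For every $x\in\Omega$ there is $y\in P$ such that $\nabla g_i(x)^\top(y-x)<0$ for all $i$ with $g_i(x)=v(x)$.*

In [16] the starting point belongs to $\mathcal S_\alpha=\{x\in P:g(x)<\alpha\}$ for a given vector $\alpha>0$. This set is assumed bounded, and on its closure the condition of Assumption 2 is required for all $i$ with $g_i(x)\ge0$. After replacing $g_i$ by $g_i/\alpha_i$ we have $v(x_1)<1$, hence $\Omega\subseteq\mathcal S_\alpha$. The hypotheses of [16] therefore imply ours.

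On the compact set $\Omega^+=\{x\in P:\operatorname{dist}(x,\Omega)\le2\}$, let $G\ge1$ bound all $\|\nabla\varphi_i\|$, and define

$$\omega(s)=\max\{\|\nabla\varphi_i(x)-\nabla\varphi_i(y)\|:\ 0\le i\le m,\ x,y\in\Omega^+,\ \|x-y\|\le s\}.$$

Then $\omega$ is nondecreasing and $\omega(s)\to0$ as $s\to0$. For feasible $x$ let

$$\chi(x)=\max\{-\nabla f(x)^\top d:\ \|d\|\le1,\ x+d\in P,\ g(x)+\nabla g(x)^\top d\le0\}.\tag{3}$$

The affine constraints in (3) hold at $d=0$, an interior point of the unit ball. Hence Lagrangian duality [20, Theorem 28.2] gives

$$\chi(x)=\min_{\lambda,\mu\ge0}\Big\{\|\nabla f(x)+\nabla g(x)\lambda+A^\top\mu\|-\lambda^\top g(x)+\mu^\top(b-Ax)\Big\}.$$

In particular, $\chi(x)=0$ exactly at KKT points.

**Definition 2.1.** *A point $x$ is an $\varepsilon$-KKT point if it is feasible for Problem (1) and $\chi(x)\le\varepsilon$.*

We assume that $P$ has nonempty interior. Otherwise, apart from the trivial case of a single point, we use orthonormal coordinates on its affine hull. This changes neither (3) nor the assumptions.

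### 2.2. Descent properties

**Lemma 2.2.** *There is $\sigma\in(0,1]$ such that every $x\in\Omega$ admits $w$ with $\|w\|\le1$, $x+w\in P$ and*

$$\nabla g_i(x)^\top w\le-\sigma\quad\text{whenever}\quad g_i(x)\ge v(x)-\sigma .$$

**Proof.** Fix $\bar x\in\Omega$ and take $y$ from Assumption 2. Moving $y$ toward $\bar x$, we may suppose $\|y-\bar x\|\le1/2$. By continuity, there are $s\in(0,1]$ and a neighborhood of $\bar x$ of radius at most $1/2$ on which $\nabla g_i(x)^\top(y-x)\le-s$ if $g_i(\bar x)=v(\bar x)$, and $g_i(x)<v(x)-s$ otherwise. On this neighborhood take $w=y-x$. Cover $\Omega$ by finitely many such neighborhoods and let $\sigma$ be the least $s$. □

For $\varepsilon\in(0,1]$ we set

$$\kappa=\frac{\sigma^2\varepsilon}{8G^2}.\tag{4}$$

Away from $\varepsilon$-KKT points, the relevant nearby functions have a common descent direction.

**Proposition 2.3.** *Let $0<r\le\kappa/2$, and suppose that $x\in\Omega$ is not an $\varepsilon$-KKT point. Let $I$ be the set of labels of points of $P\cap B(x,2r)$, with $0$ removed if $x$ is infeasible. Then there are $\gamma\in[\kappa,1]$ and $d^\star$, with $\|d^\star\|\le1$ and $x+d^\star\in P$, such that*

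$$\nabla\varphi_i(x)^\top d^\star\le-\gamma\|\nabla\varphi_i(x)\|\le-\kappa,\qquad i\in I.\tag{5}$$

**Proof.** Write $a_i=\nabla\varphi_i(x)$ and take $w$ from Lemma 2.2. If $z\in P\cap B(x,2r)$ has label $i\ge1$, then

$$g_i(x)\ge v(z)-2Gr\ge v(x)-4Gr\ge v(x)-\sigma.\tag{6}$$

Hence $a_i^\top w\le-\sigma$ and $\sigma\le\|a_i\|\le G$. If $x$ is infeasible, (5) follows with $d^\star=w$ and $\gamma=\sigma/G$.

If $x$ is feasible, then $\|a_0\|\ge\chi(x)>\varepsilon$. Let $\bar d$ attain (3), and put

$$s=\frac{\varepsilon}{4\|a_0\|}\in\Big[\frac{\varepsilon}{4G},\frac14\Big],\qquad d^\star=(1-s)\bar d+sw,\qquad\gamma=\frac{s\sigma}{2G}\in[\kappa,1].$$

For the objective,
$$a_0^\top d^\star\le-\tfrac34\varepsilon+\tfrac14\varepsilon=-2s\|a_0\|\le-\gamma\|a_0\|,\qquad\gamma\|a_0\|=\frac{\varepsilon\sigma}{8G}\ge\kappa .$$

For $i\in I\setminus\{0\}$, the first inequality of (6) gives $a_i^\top\bar d\le-g_i(x)\le2Gr\le s\sigma/2$. Therefore $a_i^\top d^\star\le-s\sigma/2\le-\gamma\|a_i\|$, and $\gamma\|a_i\|\ge\gamma\sigma\ge\kappa$. □

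## 3. Gradient directions and preliminary results

The procedures of this section share a current point $z$ and a step $\ell$. They also use a factor $\theta\in(0,1/2]$. The first one makes a single comparison along a unit vector $e$ and keeps the worse point.

> **Sign**$(e)$
>
> **Step 1.** If $z+\ell e\preceq z$, set $s=-1$. Otherwise set $s=1$ and $z=z+\ell e$.
>
> **Step 2.** Set $\ell=\theta\ell$ and return $s$.

The second one takes orthonormal vectors $p,q$ and a positive integer $N$. It bisects along $e(\alpha)=p\cos\alpha+q\sin\alpha$.

> **Merge**$(p,q,N)$
>
> **Step 1.** Set $s_0=\mathrm{Sign}(p)$ and $[\alpha^-,\alpha^+]=[0,\pi]$.
>
> **Step 2.** Repeat $N$ times: let $\alpha=(\alpha^-+\alpha^+)/2$; if $\mathrm{Sign}(e(\alpha))=s_0$, set $\alpha^-=\alpha$, otherwise set $\alpha^+=\alpha$.
>
> **Step 3.** With $\alpha=(\alpha^-+\alpha^+)/2$, *discard* $e(\alpha)$ and return $e(\alpha+\pi/2)$.

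The third one takes $y\in P$, a nonempty list $H$ of unit vectors, a radius $\delta>0$ and positive integers $t,\nu$. It selects an entry of $H$ and corrects it.

> **Probe**$(y,H,\delta,\theta,t,\nu)\mapsto(z,u,h)$
>
> **Step 1.** *(Initialization)* Choose $z$ and $\ell>0$ with $B(z,2\ell)\subseteq P\cap B(y,\delta)$.
>
> **Step 2.** *(Selection)* Let $h$ be the oldest entry of $H$. For each further entry $h'$, from older to newer: if $h'\ne h$ and $\mathrm{Sign}\big((h'-h)/\|h'-h\|\big)=1$, set $h=h'$.
>
> **Step 3.** *(Direction of the correction)* If $n=1$, set $u=h$ and go to Step 5. Otherwise take an orthonormal basis of $h^\perp$. At levels $l=1,2,\dots$, group the current vectors in pairs, leaving at most one unpaired, and replace each pair $(p,q)$ by $\mathrm{Merge}(p,q,\nu+l)$. Stop when a single vector $q$ remains.
>
> **Step 4.** *(Size of the correction)* Set $u=\mathrm{Merge}(h,q,t)$.
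>
> **Step 5.** *(Orientation)* Set $u=\mathrm{Sign}(u)\,u$. Return the final values of $z,u,h$.

Step 1 is possible because $P$ is convex with nonempty interior. Since $\theta\le1/2$, all compared points lie in the ball chosen there.

Reading a directional sign from a comparison is standard for smooth functions [11, 22]. Recovering a normal from $n-1$ nearly tangent directions is the approach of [21]. Moving toward worse points on shrinking scales is reminiscent of the zeroth-order cuts for convex functions in [18]; a randomized way to obtain normals of nonsmooth convex sets is given in [14].

In the rest of this section we fix a completed call of Probe with $P\cap B(y,\delta)\subseteq\Omega^+$. We let $z$ be the **returned** point and put

$$a=\nabla\varphi_{\iota(z)}(z),\qquad\tau=2\theta G+\omega(2\delta).$$

**Lemma 3.1.** *Every call $s=\mathrm{Sign}(e)$ made during Probe satisfies $s\,a^\top e\ge-\tau$.*

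**Proof.** Let $\ell$ be the step used in the call and $z'$ the current point just after it. For either answer, the other compared point is $w=z'-s\ell e$, and $w\preceq z'$. Later calls only move to worse points, so $w\preceq z'\preceq z$. Moreover, $\|z-z'\|\le\ell\theta/(1-\theta)\le2\theta\ell$.

Let $\varphi=\varphi_{\iota(z)}$. By (2) and the mean value theorem, for some $\zeta$ between $w$ and $z$,

$$0\le\varphi(z)-\varphi(w)=\nabla\varphi(\zeta)^\top(s\ell e+z-z')\le\ell\big(s\,a^\top e+\omega(2\delta)+2\theta G\big).\qquad\square$$

Thus all answers concern the same vector $a$, even when different functions decided them.

For any vector $c$ and unit vector $u$, define $\rho(c,u)=\big\|c-\|c\|u\big\|$. Clearly $\rho(c,u)\le2\|c\|$, and $\rho$ is 2-Lipschitz in $c$. For unit vectors $u,h$ and $\|d\|\le1$ we also have

$$\begin{gathered}|\rho(c,u)-\rho(c,h)|\le\|c\|\,\|u-h\|\le\rho(c,u)+\rho(c,h),\\ \big|c^\top d-\|c\|\,u^\top d\big|\le\rho(c,u).\end{gathered}\tag{7}$$

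**Proposition 3.2.**

(i) *If $h'$ is among the $M$ newest entries of $H$, then $\rho(a,h)\le\rho(a,h')+2M\tau$.*

(ii) *$\rho(a,u)\le2^{2-\nu}\rho(a,h)+2^{2-t}G+4n\tau$.*

(iii) *Probe makes at most $|H|+(\nu+5)n+t+1$ comparisons.*

**Proof.** (i) Suppose that a test in Step 2 keeps $p$ and rejects $q$. Lemma 3.1 gives $a^\top(q-p)\le\tau\|p-q\|$. By (7),

$$\rho(a,p)^2-\rho(a,q)^2=2\|a\|\,a^\top(q-p)\le2\tau\big(\rho(a,p)+\rho(a,q)\big).$$

So the value of $\rho(a,\cdot)$ at the kept vector exceeds the smaller of the two values by at most $2\tau$. At most $M$ tests take place from the moment $h'$ is considered.

(ii) Consider a call of Merge, and let $\Pi$ be the orthogonal projector onto its plane. Lemma 3.1 and $e(\pi)=-e(0)$ show that, throughout the bisection,

$$s_0a^\top e(\alpha^-)\ge-\tau,\qquad s_0a^\top e(\alpha^+)\le\tau .$$

The function $\alpha\mapsto a^\top e(\alpha)$ is $\|\Pi a\|$-Lipschitz, and the final interval has length $\pi2^{-N}$. The discarded vector $e$ therefore satisfies

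$$|a^\top e|\le\tau+2^{1-N}\|\Pi a\|.\tag{8}$$

The $n-1$ discarded vectors and $u$ form an orthonormal basis. The planes used at one level of Step 3 are mutually orthogonal subspaces of $h^\perp$, and the projection of $a$ onto $h^\perp$ has norm at most $\rho(a,h)$. Put $R=\|a-(a^\top u)u\|$. By (8) and the triangle inequality,

$$R\le n\tau+\sum_{l\ge1}2^{1-\nu-l}\rho(a,h)+2^{1-t}G=n\tau+2^{1-\nu}\rho(a,h)+2^{1-t}G .$$

Step 5 ensures $a^\top u\ge-\tau$. Hence

$$\rho(a,u)\le R+\|a\|-a^\top u\le2R+|a^\top u|-a^\top u\le2R+2\tau,$$

which proves (ii).

(iii) Step 3 makes fewer than $n$ calls of Merge. At most $n2^{1-l}$ of them are at level $l$, and each of these costs $\nu+l+1$ comparisons. Since $\sum_{l\ge1}l2^{1-l}=4$, Step 3 costs at most $(\nu+5)n$. Steps 2, 4 and 5 cost at most $|H|-1$, $t+1$ and $1$. □

## 4. A comparison-based method and global convergence result

Each iteration collects gradient directions at trial points and looks for a common descent direction. The subproblem is of the kind used in feasible direction methods [24]. Adding the function active at a trial point is familiar from bundle methods and manifold sampling [12]. Here, however, the function is never identified, and its value and gradient norm are unknown.

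> **OrdCon Algorithm**
>
> **Data.** $x_1\in P$.
>
> **Step 0.** Set $J=4(m+1)$ and $k=1$. Let $H$ consist of one arbitrary unit vector.
>
> **Step 1.** *(Parameters)* Set
> $$r_k=k^{-1/2},\quad t_k=\lceil\log_2(k+1)\rceil,\quad\theta_k=\frac{2^{-t_k}}{n+Jt_k},\quad\delta_k=r_k\theta_k,$$
> and $D_k=\{d:\|d\|\le1,\ x_k+r_kd\in P\}$.
>
> **Step 2.** *(Rounds)* For $j=1,\dots,J$:
>
> **Step 2.1.** If $j=1$, set $d_j=0$. Otherwise choose
> $$d_j\in\arg\min_{d\in D_k}\ \max_{l<j}\ (u_l^\top d-\beta_l).$$
>
> **Step 2.2.** Compute $(z_j,u_j,h_j)=\mathrm{Probe}(x_k+r_kd_j,H,\delta_k,\theta_k,t_k,5)$ and set $\beta_j=\|u_j-h_j\|/7$.
>
> **Step 2.3.** Append $u_j$ to $H$. If $H$ has more than $Jt_k$ entries, delete the oldest.
>
> **Step 3.** *(New point)* Let $x_{k+1}$ be a $\preceq$-smallest point among $x_k,z_1,\dots,z_J$. Set $k=k+1$ and go to Step 1.

The term $\beta_j$ discounts an estimate that needed a large correction. Step 2.1 is an explicit convex problem and uses no comparisons.

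By construction $x_{k+1}\preceq x_k$, so $x_k\in\Omega$. The violation never increases, and once an iterate is feasible, $f$ never increases. All points used in iteration $k$ lie in $P\cap B(x_k,2r_k)\subseteq\Omega^+$. By Proposition 3.2(iii), the number of comparisons in iteration $k$ is at most

$$J\big(10n+(J+1)t_k+2\big).\tag{9}$$

For the analysis, fix $\varepsilon\in(0,1]$, take $\kappa$ from (4), and put

$$\xi=\kappa/16,\qquad T=\lceil\log_2(G/\xi)\rceil .$$

Let $k_\varepsilon$ be the first index for which

$$12Gr_k+4(n+JT)\,\omega(2\delta_k)+4\,\omega(2r_k)\le\xi.\tag{10}$$

The left-hand side decreases to zero, so (10) holds for all $k\ge k_\varepsilon$. For these $k$ we have $2^{-t_k}\le r_k\le\xi/(12G)$. Consequently $T\le t_k\le k$ and $r_k\le\kappa/2$. With $\tau_k=2\theta_kG+\omega(2\delta_k)$, it also follows that

$$4(n+JT)\tau_k+2^{2-t_k}G+4\omega(2r_k)\le\xi .$$

Consider a round of an iteration $k\ge k_\varepsilon$, with output $(z,u,h)$ and discount $\beta$. Its *label* is $i=\iota(z)$, and its *gradient* is $a=\nabla\varphi_i(x_k)$. This vector is within $\omega(2r_k)$ of the one used in Section 3. Since $\rho$ is 2-Lipschitz in its first argument, Proposition 3.2 and the last display give

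$$\rho(a,h)\le\rho(a,h')+\xi\quad\text{for each $h'$ among the $JT$ newest entries of }H,\tag{11}$$

$$\rho(a,u)\le\tfrac18\rho(a,h)+\xi.\tag{12}$$

By (7), $\rho(a,h)\le\rho(a,u)+7\|a\|\beta$. Inserting this in (12) yields

$$\rho(a,u)\le\|a\|\beta+2\xi.\tag{13}$$

Call the round *accurate* if $\rho(a,h)\le5\xi$. In an accurate round, (12) and (7) give

$$\rho(a,u)\le2\xi,\qquad\|a\|\beta\le\xi.\tag{14}$$

Call an iteration *sharp* if it has rounds $l<j$ with the same label and round $l$ is accurate. A *block* is a set of $T$ consecutive iterations with indices at least $k_\varepsilon$.

**Proposition 4.1.** *At least half of the iterations of every block are sharp.*

**Proof.** At any moment of the block, let $x$ be the current iterate. Define $E_i$ as the least value of $\rho(\nabla\varphi_i(x),u)$ over the vectors $u$ returned so far in the block, and as $2G$ if there are none. These vectors number at most $JT\le Jt_k$, so they are all still in $H$, as its newest entries. Let

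$$\Phi=\sum_{i=0}^m\log_2\max\Big\{1,\frac{E_i}{2\xi}\Big\}\ge0 .$$

Initially $\Phi\le(m+1)T$, and no round increases $\Phi$.

A round with label $i$ satisfies $\rho(a,h)\le E_i+\xi$, by (11) and $\rho(a,h)\le2G$. If it is inaccurate, then $E_i>4\xi$, and (12) gives

$$\rho(a,u)\le\tfrac18E_i+\tfrac98\xi\le\tfrac12E_i .$$

Every inaccurate round thus lowers $\Phi$ by at least $1$.

Passing from $x_k$ to $x_{k+1}$ raises each $E_i$ by at most $2\omega(2r_k)\le\xi/2$. It therefore raises $\Phi$ by at most $(m+1)\log_2(5/4)<(m+1)/3$. Hence the block contains at most $\frac43(m+1)T$ inaccurate rounds.

An iteration that is not sharp has at most one accurate round per label, and so at least $3(m+1)$ inaccurate rounds. There are at most $4T/9$ such iterations. □

The next proposition supplies the sufficient decrease that the algorithm cannot test.

**Proposition 4.2.** *Suppose that iteration $k\ge k_\varepsilon$ is sharp and $x_k$ is not an $\varepsilon$-KKT point. Then*

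$$\begin{array}{ll}f(x_{k+1})\le f(x_k)-\kappa r_k/4&\text{if }v(x_k)=0,\\[2pt] v(x_{k+1})\le\max\{0,\ v(x_k)-\kappa r_k/4\}&\text{if }v(x_k)>0.\end{array}\tag{15}$$

**Proof.** If $x_k$ is infeasible and some $z_j$ is feasible, (15) holds by Step 3. In all other cases the labels of the rounds belong to the set $I$ of Proposition 2.3, applied with $x=x_k$ and $r=r_k$. Take $\gamma$ and $d^\star$ from that proposition. Since $r_k\le1$, we have $d^\star\in D_k$.

For any round $l$, with gradient $a$, relations (5), (7) and (13) give

$$\|a\|\,(u_l^\top d^\star-\beta_l)\le a^\top d^\star+2\xi\le-\tfrac78\gamma\|a\|,$$

where we used $2\xi=\kappa/8\le\gamma\|a\|/8$. Here $a\ne0$, so the choice of $d_j$ implies

$$u_l^\top d_j-\beta_l\le-\tfrac78\gamma\qquad\text{for all }l<j .$$

Now take rounds $l<j$ with the same label $i$, and hence the same gradient $a$, such that $l$ is accurate. By (7), (14) and (5), $a^\top d_j\le\|a\|u_l^\top d_j+2\xi\le-\frac78\kappa+3\xi$. In particular,

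$$a^\top d_j\le-\tfrac38\kappa.\tag{16}$$

Since $\|z_j-x_k-r_kd_j\|\le r_k\theta_k$ and $\theta_k\le r_k$, the mean value theorem and (10) yield

$$\varphi_i(z_j)-\varphi_i(x_k)\le r_k\big(a^\top d_j+G\theta_k+2\omega(2r_k)\big)\le r_k\big(-\tfrac38\kappa+\xi\big)\le-\tfrac14\kappa r_k .$$

If $x_k$ is feasible, $i\ge1$ would give $v(z_j)=g_i(z_j)<0$, which is impossible. So $i=0$, the point $z_j$ is feasible, and $f(z_j)\le f(x_k)-\kappa r_k/4$. If $x_k$ is infeasible, then $i\ge1$ and $v(z_j)=g_i(z_j)\le v(x_k)-\kappa r_k/4$. In both cases (15) follows from $x_{k+1}\preceq z_j$. □

**Theorem 4.3.** *Let $f$ and $g$ be continuously differentiable and let Assumptions 1 and 2 hold. The sequence $\{x_k\}$ generated by Algorithm OrdCon is bounded, and*

(a) *$x_k$ is feasible for Problem (1) for all sufficiently large $k$;*

(b) *every accumulation point of $\{x_k\}$ is a KKT point of Problem (1).*

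**Proof.** Boundedness follows from $x_k\in\Omega$. Since $T\le k_\varepsilon$, the radii in a block differ by a factor of at most $2$. By Proposition 4.1, the sharp iterations account for at least a quarter of the sum of the radii of a block.

(a) Take $\varepsilon=1$. If no iterate were feasible, (15) would lower $v$ over each block by at least $\kappa/16$ times the sum of its radii. This is impossible because $\sum_kr_k=\infty$. Once attained, feasibility is preserved.

(b) By (a), $f(x_k)$ is eventually nonincreasing, so it has a finite limit $\bar f$. Let $\bar x$ be an accumulation point. It is feasible and belongs to $\Omega$. Suppose that $\chi(\bar x)>0$, and let $\bar d$ attain (3) at $\bar x$.

Scaling down the direction of Assumption 2 gives $w$ with $\|w\|<1$, $\bar x+w\in P$ and $g(\bar x)+\nabla g(\bar x)^\top w<0$. For small $s>0$, the point $y=\bar x+(1-s)\bar d+sw\in P$ satisfies

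$$\|y-x\|<1,\qquad\nabla f(x)^\top(y-x)<0,\qquad g(x)+\nabla g(x)^\top(y-x)<0$$

at $x=\bar x$. By continuity and (3), there are $\varepsilon\in(0,1]$ and $R>0$ such that $B(\bar x,2R)$ contains no $\varepsilon$-KKT point.

Choose $k\ge k_\varepsilon$ such that $x_k\in B(\bar x,R)$ is feasible and $2Tr_k\le R/2$. Divide the iterations from $k$ on into consecutive blocks. A block whose iterates all lie in $B(\bar x,2R)$ lowers $f$ by at least $\kappa/16$ times the sum of its radii. Hence there is a first block with an iterate outside that ball.

Let $S$ be the sum of the radii of the preceding blocks. Iteration $l$ moves the point by at most $2r_l$, so $R\le2S+2Tr_k$ and $S\ge R/4$. It follows that $f(x_k)-\bar f\ge\kappa R/64$. Since $k$ can be taken arbitrarily large, this contradicts $f(x_k)\to\bar f$. □

## 5. Worst-case complexity

We now add the following hypothesis. It holds automatically for the twice continuously differentiable data of [16].

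**Assumption 3.** *There is $L\ge0$ such that $\omega(s)\le Ls$ for all $s\ge0$.*

Let $\Delta$ be the sum of $v(x_1)$ and the difference between the largest and smallest values of $f$ at feasible points of $\Omega$. Such points exist by Theorem 4.3.

**Theorem 5.1.** *Let Assumptions 1–3 hold, let $\varepsilon\in(0,1]$, and put*

$$K=\left\lceil\left(\frac{1536\,G^2(G+L+\Delta)}{\sigma^2\varepsilon}\right)^2\right\rceil .$$

*For at least $K/5$ indices $k\in\{K,\dots,2K-1\}$, the iterate $x_k$ of Algorithm OrdCon is an $\varepsilon$-KKT point. The first $2K$ iterations use at most*

$$C\,(m+1)\big(n+(m+1)\log(2/\varepsilon)\big)\,\varepsilon^{-2}$$

*comparisons, where $C$ depends only on $G,L,\sigma,\Delta$.*

**Proof.** By (4), $\sqrt K\ge192(G+L+\Delta)/\kappa$, so $12(G+L)r_K\le\xi$. In particular $2^{-t_K}\le\xi/(12G)$, whence $T\le t_K$ and

$$4(n+JT)\,\omega(2\delta_K)\le8Lr_K2^{-t_K}\le4Lr_K .$$

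The left-hand side of (10) at $k=K$ is therefore at most $12(G+L)r_K$. Thus $K\ge k_\varepsilon$.

The indices $K,\dots,2K-1$ contain $\lfloor K/T\rfloor\ge K/(2T)$ disjoint blocks, and hence at least $K/4$ sharp iterations. Consider those at which $x_k$ is not an $\varepsilon$-KKT point. At most one passes from an infeasible point to a feasible one. By (15), each of the others lowers $v$, or lowers $f$ between feasible points, by at least $\kappa/(4\sqrt{2K})$. Their total number is at most

$$1+\frac{4\sqrt{2K}\,\Delta}{\kappa}\le1+\frac{4\sqrt2}{192}K\le\frac K{20},$$

since $K\ge192^2$. This leaves at least $K/5$ indices. The comparison count follows by summing (9). □

The algorithm does not use $\varepsilon$, so one run satisfies the theorem for all tolerances. The case $\varepsilon=1$ bounds the number of infeasible iterates in terms of $G,L,\sigma,\Delta$ alone. When function values are available, a comparison costs at most two evaluations of $(f,g)$, and $f$ is needed only at feasible points.

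For large $m$, the repetition argument can be replaced by a volume argument. Cutting planes were used to find descent directions of nonsmooth functions, from gradients, in [6]. We use Grünbaum's theorem [10]: a halfspace whose boundary passes through the centroid of a convex body in $\mathbb R^n$ contains at most the fraction $1-(n/(n+1))^n<2/3$ of its volume.

Define the *centroid variant* of OrdCon by the following changes.

- Iteration $k$ has $2nt_k$ rounds, with $\theta_k=2^{-t_k}/n$ and $\delta_k=r_k\theta_k$.
- The list $H$ is never updated, and Probe is called with $\nu=t_k$.
- The vector $d_j$ is the centroid of $C_j=\{d\in D_k:u_l^\top(d-d_l)\le0\text{ for all }l<j\}$.

Each $C_j$ is a convex body, because $D_k$ is one and every cut passes through an interior point. Computing centroids may be expensive, but it needs no comparisons.

**Theorem 5.2.** *Under Assumptions 1 and 2, the centroid variant satisfies the conclusions of Theorem 4.3. If Assumption 3 also holds, then for every $\varepsilon\in(0,1]$ it generates an $\varepsilon$-KKT iterate within $Cn^2\varepsilon^{-2}\log^2(2/\varepsilon)$ comparisons, where $C$ depends only on $G,L,\sigma,\Delta$.*

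**Proof.** Define $k_\varepsilon$ by (10) with $n$ in place of $n+JT$. Let $k\ge k_\varepsilon$, and suppose that $x_k$ is not an $\varepsilon$-KKT point. We claim that (15) holds. As in Proposition 4.2, we may assume that (5) applies to all labels of the iteration.

By Proposition 3.2(ii), every round $j$, with gradient $a$, satisfies

$$\rho(a,u_j)\le20G2^{-t_k}+4n\,\omega(2\delta_k)+2\omega(2r_k)\le2\xi .$$

Together with (5) and (7), this gives $u_j^\top d^\star\le-7\gamma/8$.

Suppose that $u_j^\top d_j>-\gamma/2$ in every round. Each point $d$ of

$$Q=d^\star+\tfrac\gamma8(D_k-d^\star)\subseteq D_k$$

is within $\gamma/4$ of $d^\star$. Hence $u_j^\top d\le-5\gamma/8<u_j^\top d_j$, and $Q$ survives all the cuts. Grünbaum's theorem gives $(\gamma/8)^n\le(2/3)^{2nt_k}\le2^{-nt_k}$. Then $\gamma\le8r_k<\kappa$, contrary to Proposition 2.3.

Some round therefore has $u_j^\top d_j\le-\gamma/2$, and its gradient satisfies $a^\top d_j\le-\kappa/2+2\xi=-3\kappa/8$. This is (16), and (15) follows as before.

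The proofs of Theorems 4.3 and 5.1 now apply with every iteration counted as sharp and with the same $K$. By Proposition 3.2(iii), iteration $k$ costs $O(n^2t_k^2)$ comparisons. □

The last proposition shows that the term $n\varepsilon^{-2}$ is needed in any deterministic bound whose constant depends only on $G,L,\sigma,\Delta$. Its proof is in the Appendix.

**Proposition 5.3.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $n\ge1$, $m\ge0$ and $0<\varepsilon\le\varepsilon_0$, and consider any deterministic algorithm that accesses $f$ and $g$ only through comparisons. There is a $C^\infty$ instance with $P=\mathbb R^n$, satisfying Assumptions 1–3 with $G=L=\sigma=1$ and $\Delta\le1$, on which no point used in the first $\lfloor cn\varepsilon^{-2}\rfloor$ comparisons is an $\varepsilon$-KKT point.*

## 6. Conclusions

Under hypotheses weaker than those of [16], exact pairwise comparisons suffice to reach feasibility in finitely many steps and to make every accumulation point a KKT point. With Lipschitz gradients and a fixed number of nonlinear constraints, $O((n+\log(2/\varepsilon))\varepsilon^{-2})$ comparisons produce a feasible $\varepsilon$-KKT iterate. Only the additive logarithm separates this from the deterministic lower bound.

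We have not determined the optimal dependence on $m$. Nonlinear equality constraints and inexact comparisons are also outside the present analysis.

## Appendix

The following construction combines two known devices: hiding directions orthogonal to the queries [18], and placing short slopes at the query points, as done in one dimension in [4].

**Proof of Proposition 5.3.** Take $g_i\equiv-2$. Every point is then feasible, $\sigma=1$ is admissible, and $\chi=\|\nabla f\|$. Fix a unit vector $e$ and write $s=e^\top x$. Answer the first $N=\lfloor cn\varepsilon^{-2}\rfloor$ comparisons by declaring $y\preceq x$ exactly when $e^\top y\ge e^\top x$. Let $X$ consist of $x_1$ and the compared points, so that $|X|\le2N+1$.

Fix a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. Let $\eta=C_0\varepsilon$, with an absolute constant $C_0$ to be chosen. For $j\in\mathbb Z$ put

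$$\psi_j(s)=\psi(s/\eta-j),\qquad X_j=\{x\in X:|e^\top x/\eta-j|<1\}.$$

Call $j$ *light* if $1\le|X_j|\le n-3$, and *heavy* if $|X_j|\ge\max\{1,n-2\}$. Each point lies in at most two sets $X_j$, and a heavy set has at least $n/3$ points. So there are at most $6|X|/n$ heavy indices.

For the light indices in increasing order, choose a unit vector $q_j$ orthogonal to $e$, to all points of $X_j$, and to $q_{j-1}$ if that vector exists. This imposes at most $n-1$ linear conditions.

Choose $R\ge1$ with $X\subseteq B(0,R)$. Let $\zeta$ be a $C^\infty$ function that vanishes on $[0,R]$, tends to $+\infty$, and has $\zeta',\zeta''\in[0,1]$. Define

$$f(x)=-\varepsilon\arctan s-2\varepsilon\sum_{j\text{ heavy}}\int_0^s\psi_j+2\varepsilon\eta\sum_{j\text{ light}}\psi_j(s)\sin\frac{q_j^\top x}{\eta}+\varepsilon\zeta(\|x\|).$$

On $X$ the last two terms vanish, and the first two form a strictly decreasing function of $s$. Hence $f$ agrees with all the answers. At $x\in X$,

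$$\nabla f(x)=-\Big(\frac{\varepsilon}{1+s^2}+2\varepsilon\sum_{j\text{ heavy}}\psi_j(s)\Big)e+2\varepsilon\sum_{j\text{ light}}\psi_j(s)\,q_j .$$

The vectors with nonzero coefficients are mutually orthogonal, and $\psi_j(s)=1$ for some light or heavy $j$. Thus $\|\nabla f(x)\|\ge2\varepsilon$ on $X$.

It remains to check the constants. At most two of the functions $\psi_j$ contribute at any point. Therefore $\|\nabla f\|=O(\varepsilon)$ and $\|\nabla^2f\|=O(\varepsilon+1/C_0)$ on $\mathbb R^n$, with absolute constants. Taking $C_0$ large and then $\varepsilon_0$ small makes $G=L=1$ admissible. The function $f$ is coercive, so Assumption 1 holds. Finally,

$$\Delta=f(x_1)-\min f\le\pi\varepsilon+24\,\varepsilon\eta\,\frac{|X|}{n}+8\varepsilon\eta\le\pi\varepsilon+48C_0c+32C_0\varepsilon^2,$$

which is at most $1$ for small $c$ and $\varepsilon_0$. □

The same answers show why the good iterates cannot be identified. Suppose that a deterministic method names a point $\bar x$ after a number of comparisons bounded in terms of $n,m,\varepsilon,G,L,\sigma,\Delta$. Add $\bar x$ to $X$ and take

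$$f(x)=\tfrac14\big(\zeta(\|x\|)-\arctan(e^\top(x-\bar x))\big).$$

This instance agrees with the answers and has $G=L=\sigma=1$ and $\Delta\le1$, but $\|\nabla f(\bar x)\|=1/4$. The named point is therefore not an $\varepsilon$-KKT point for any $\varepsilon<1/4$.
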